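# The Minimax Cost of Policy Sampling Error in Batch Prediction of Bounded-Span Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite batch of on-policy episodes misrepresents both the environment and the policy. When the policy is known, its share of the error can be corrected. We determine, up to universal constants, how much any such correction can achieve with function approximation.

Consider $n\ge2$ independent undiscounted episodes of length $H$, with rewards in $[0,1]$ and action values of span at most one at each step. Suppose the state values at each step lie in a linear class of dimension $d$ or a finite class of log-size $d$. Suppose also that the whole sequence of action-value functions lies in a finite class of log-size $D\ge d$, and that the per-step transition variances sum to at most $\sigma^2$. With the policy known, the minimax mean squared value error has order

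$$\frac{\min\{Hd,\ \sigma^2d+\sqrt{dD}\}}{n}$$

whenever this quantity is at most one. With the policy unknown, the order is $Hd/n$ for $n\ge Hd$, even in deterministic environments. Policy sampling error can therefore be reduced to the geometric mean of the state-value and action-value complexities. The upper bound comes from an explicit temporal difference algorithm. It needs no Bellman completeness, coverage or mixing assumption, and it tolerates misspecified classes.

## 1. Introduction

Estimating a value function from a fixed batch of episodes is a basic step in reinforcement learning, and batch temporal difference (TD) learning is the standard way to do it (Sutton, 1988). Pavse, Durugkar, Hanna and Stone (2020) observed that batch TD(0) evaluates the action frequencies in the batch, although the true action probabilities are available. They called the resulting error *policy sampling error*. Their correction, PSEC-TD(0), reweights each update by the ratio of the true action probability to an estimated one. They identified its fixed point for linearly independent state features and showed experimentally that it lowers value error.

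Their work leaves open how much data can be saved by knowing the policy. In a small table, every action is eventually observed in every state and the correction becomes exact. With function approximation, a state may never be seen twice, and the correction has to account for actions that were not taken.

We answer this question in the minimax sense, for values of bounded span. Two complexities matter. The first, $d$, measures the state values that we want to learn. The second, $D$, measures the action values, and may be much larger. In a deterministic environment, ignoring the policy costs $Hd/n$. The PSEC fixed point can have error of order $D/n$ for $D$ up to $Hd$. The optimal error is $\sqrt{dD}/n$ for $D$ up to $H^2d$. (Each rate is for batches large enough to make it at most one.) Thus the action values need not be learned accurately in order to remove most of the error that sampled actions cause.

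Under the span and realizability assumptions of Section 2, this paper makes four contributions:

1. It shows that estimators without access to the policy have minimax error of order $Hd/n$, and that the PSEC fixed point can be equally inaccurate.
2. It introduces *paired correction TD* (PC-TD), whose error is $O((\sigma^2d+\sqrt{dD})/n)$ once this is at most one. The bound extends to discounting and to misspecified classes.
3. It shows that the policy sampling term falls as $n^{-2}$ for linear features of bounded leverage and large enough batches.
4. It proves a lower bound that fixes the minimax rate jointly in $n,H,\sigma,d$ and $D$, with no logarithmic gap.

## 2. Background

This section fixes notation and defines the estimation problem.

### 2.1 Notation and Definitions

We consider a Markov decision process (MDP) with horizon $H$, discount factor $\gamma\in[0,1]$, and arbitrary measurable state and action spaces. At step $h$ the agent draws $a_h\sim\pi_h(\cdot\mid s_h)$, and the environment draws $(r_h,s_{h+1})$ given $(s_h,a_h)$. The state and action values of $\pi$ are $V_h$ and $Q_h$, with $V_{H+1}=0$. For a function $f_h(s,a)$, write $\pi f_h(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}f_h(s,a)$.

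Along an episode, define

$$A_h=Q_h(s_h,a_h)-V_h(s_h),\qquad \zeta_h=r_h+\gamma V_{h+1}(s_{h+1})-Q_h(s_h,a_h).$$

The advantage $A_h$ has mean zero given the history before the action. The transition noise $\zeta_h$ has mean zero given the history including the action. Telescoping gives

$$\sum_{k\ge h}\gamma^{k-h}r_k=V_h(s_h)+\sum_{k\ge h}\gamma^{k-h}A_k+\sum_{k\ge h}\gamma^{k-h}\zeta_k. \tag{1}$$

The two sums on the right cause policy sampling error and transition sampling error, respectively.

The span of a function is $\operatorname{sp}(g)=\sup g-\inf g$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal positive constants only.

### 2.2 Batch Value Prediction

The batch consists of $n\ge2$ independent episodes generated by $\pi$. The mean squared value error of an estimate $\hat V$ is

$$\operatorname{MSVE}(\hat V)=\frac1H\sum_{h=1}^H\|\hat V_h-V_h\|_h^2,$$

where $\|\cdot\|_h$ is the $L^2$ norm under the law of $s_h$.

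**Assumption 1 (Scale).** Rewards lie in $[0,1]$, and $\operatorname{sp}(Q_h)\le1$ for every $h$. With $\sigma_h^2=\sup_{s,a}\mathbb E[\zeta_h^2\mid s_h=s,a_h=a]$, we have $\sum_h\sigma_h^2\le\sigma^2$ for a known $\sigma^2\in[0,H]$.

A larger span is handled by rescaling. The values themselves may be of order $H$, and returns may have variance of order $H$. Since $r_h+\gamma V_{h+1}(s_{h+1})$ lies in an interval of length two, we always have $|\zeta_h|\le2$ and $\sigma_h\le1$. A deterministic environment has $\sigma=0$.

**Assumption 2 (Classes).** Let $d\ge1$ be an integer and let $D\ge d$. The learner is given:

- for each $h$, a class $\mathcal V_h$ of $[0,1]$-valued functions of the state. Either $\log|\mathcal V_h|\le d$ (the *finite case*), or $\mathcal V_h$ is a closed subset of an affine space of dimension at most $d$ (the *linear case*);
- a class $\mathcal F$ of sequences $f=(f_1,\dots,f_H)$ of $[0,1]$-valued functions of the state and action, with $\log|\mathcal F|\le D$. We set $f_{H+1}=0$.

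The classes only have to describe the values up to an unknown additive constant at each step. Their approximation errors are therefore

$$\varepsilon_V^2=\max_h\min_{v\in\mathcal V_h}\operatorname{Var}\big[(v-V_h)(s_h)\big],\qquad 
\varepsilon_F^2=\min_{f\in\mathcal F}\sum_h\operatorname{Var}\big[(f_h-Q_h)(s_h,a_h)\big].$$

The problem is *realizable* if both vanish. The class $\mathcal F$ may share parameters across steps in any way. If it is a product of $H$ classes of log-size $D_0$, then $D=HD_0$.

**Definition 1 (Minimax Data Efficiency).** A *policy-aware* estimator sees the batch, the classes, $\sigma$ and $\pi$. A *policy-blind* estimator sees all of these except $\pi$. The minimax risks $\mathcal R^{\rm aware}_n$ and $\mathcal R^{\rm blind}_n$ are the smallest worst-case expected MSVE attainable by each kind of estimator. The worst case ranges over all spaces, classes, policies and MDPs that form a realizable problem with $\gamma=1$ and parameters $(H,\sigma,d,D)$.

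## 3. Limits of Batch TD and PSEC-TD

On-policy TD($\lambda$), least-squares TD and Monte Carlo regression are all policy-blind. Such methods gain nothing in the worst case from a deterministic environment.

**Theorem 1 (Policy-Blind Prediction).** For all parameters, including $\sigma=0$,

$$\min\{1,Hd/n\}\ \lesssim\ \mathcal R_n^{\rm blind}\ \lesssim\ Hd/n .$$

The upper bound is proved in Appendix C and the lower bound in Appendix E.1.

The fixed point that Pavse et al. (2020, Definition 4) derive for PSEC-TD(0) does use the policy. In a deterministic tabular problem with $\gamma=1$, it is

$$\hat V_h(s)=\sum_{a\text{ observed at }s}\pi_h(a\mid s)\big[r(s,a)+\hat V_{h+1}(s')\big], \tag{2}$$

where $s'$ is the successor of $(s,a)$. Its weakness is the actions missing from the batch.

**Proposition 1 (Error of the PSEC Fixed Point).** Let $K\in\{1,\dots,H\}$, $D=dK$ and $n\ge D$. There is a realizable deterministic problem with these parameters on which (2) has expected MSVE $\gtrsim D/n$.

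The proof is in Appendix E.3. For $K=H$, the PSEC fixed point is no better than the policy-blind rate. The algorithm of the next section has error $O(\sqrt H\,d/n)$ on the same problem.

## 4. Batch PC-TD

Call a function $c(s,a)$ a *correction* at step $h$ if its mean under $\pi_h(\cdot\mid s)$ is zero for every $s$. Subtracting it from the reward replaces $A_h$ by $A_h-c$ in (1). The return stays unbiased provided that $c$ is chosen before the action is read. PC-TD learns such corrections while passing through the batch, and then regresses the corrected returns on the state.

Episodes are processed in pairs. For a quantity $X$ computed from an episode, $\widetilde X$ denotes its value on the first episode minus its value on the second. For example, $\widetilde f_h=f_h(s_h,a_h)-f_h(s_h',a_h')$. Taking differences removes the unknown additive constants.

> **Algorithm 1: Batch PC-TD**
>
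> Set $\eta=\frac1{32}\min\{1,\sqrt{D/d}/\sigma^2\}$, with $\eta=\frac1{32}$ if $\sigma=0$. Initialize the value estimates $u_h\equiv0$.
>
> Split the batch into epochs $j=0,\dots,J$. Epoch $j$ has $m_j=2^j$ pairs, and $J$ is as large as possible. In each epoch:
>
> 1. Reset $p$ to the uniform distribution on $\mathcal F$.
> 2. For each pair, and for $h=1,\dots,H$ in order:
>    - Form the correction $\sum_fp(f)\,[f_h-\pi f_h]$. Record its value $c_h$ on each of the two episodes.
>    - Let $\hat q=\sum_fp(f)\widetilde f_h$, and let $y$ be $\widetilde u_h+\widetilde c_h$ clipped to $[-1,1]$.
>    - For $\delta\in[-3,3]$, define
> $$p^\delta(f)=p(f)\,\frac{1+\eta\delta(\widetilde f_h-y)}{1+\eta\delta(\hat q-y)}. \tag{3}$$
>    - Solve the following equation for $\delta$, and replace $p$ by $p^\delta$:
> $$\delta=\widetilde r_h+\gamma\sum_fp^\delta(f)\,\widetilde{\pi f}_{h+1}-\hat q. \tag{4}$$
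> 3. On each episode, compute the corrected returns $G_h=\sum_{k\ge h}\gamma^{k-h}(r_k-c_k)$.
> 4. If $j<J$, replace each $u_h$ by a minimizer over $v\in\mathcal V_h$ of $\sum_{\rm pairs}\big(\widetilde G_h-\widetilde{v(s_h)}\big)^2$.
>
> **Output:** $\hat V_h=u_h+{}$the average of $G_h-u_h(s_h)$ over the first episodes of the pairs in epoch $J$.

Equation (4) has a unique solution, as Appendix A shows. Three features of the update drive the analysis.

First, the TD error (4) compares the current prediction *before* the update with the next prediction *after* it. Prediction errors then telescope exactly along an episode, even though the weights keep changing.

Second, the weights change within episodes. A mistake can be corrected before it is repeated $H$ times.

Third, (3) is centered at $y$, which comes from the latest state-value estimate. The cost of transition noise is then proportional to the error of that estimate. Better values give better corrections, which in turn give better values.

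### 4.1 Error of Batch PC-TD

The next two lemmas concern one epoch of $m$ pairs, conditionally on the earlier epochs, under Assumptions 1 and 2. Let

$$Y=\mathbb E\sum_{\rm pairs}\sum_{h=1}^H(\widetilde c_h-\widetilde A_h)^2$$

be the total policy noise left in the epoch. Without correction, $Y$ can be of order $mH$. For a function $v$ of the state, write $z_h(v)=\operatorname{Var}[(v-V_h)(s_h)]$.

**Lemma 1 (Remaining Policy Noise).** If the epoch starts with estimates $u_1,\dots,u_H$, then

$$Y\le \frac{4D}{\eta}+64\,\eta m\sum_h\sigma_h^2\,z_h(u_h)+10\,m\varepsilon_F^2 .$$

In a realizable deterministic problem this gives $Y\le128D$, whatever the number and length of the episodes.

**Lemma 2 (Regression on Corrected Returns).** For every $h$, the minimizer $\hat v_h$ in step 4 satisfies

$$m\,\mathbb E z_h(\hat v_h)\lesssim(\sigma^2+1)d+\sqrt{dY}+m\varepsilon_V^2 .$$

Combining the lemmas across epochs gives the upper bound.

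**Theorem 2 (Batch PC-TD Error).** Let Assumptions 1 and 2 hold, let $\gamma\in[0,1]$, and set

$$\psi=\frac{\sigma^2d+\sqrt{d\,(D+n\varepsilon_F^2)}}{n}+\varepsilon_V^2 .$$

Then the output of Algorithm 1 satisfies $\mathbb E\|\hat V_h-V_h\|_h^2\lesssim\psi+\psi^2$ for every $h$.

The proofs are in Appendices A to C. The horizon affects the bound only through the parameters in $\psi$.

Infinite action-value classes are covered by discretization. If such a class is realizable, take $\mathcal F$ to be a sup-norm net of radius $(nH)^{-1/2}$. Then $n\varepsilon_F^2\le1$, and $D$ is the log-size of the net, or $d$ if that is larger.

### 4.2 A Faster Rate for Features of Bounded Leverage

The square root in Lemma 2 arises because the remaining noise may concentrate on a few rarely visited states. Linear features of bounded leverage limit the influence of such states.

**Theorem 3 (Second-Order Policy Sampling Error).** Consider a realizable problem in the linear case of Theorem 2. Suppose that for some $L\ge1$,

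$$\operatorname{sp}(g)^2\le L\operatorname{Var}[g(s_h)]$$

for every $h$ and every linear combination $g$ of differences of members of $\mathcal V_h$. If $n\ge256L\log n$, then for every $h$,

$$\mathbb E\|\hat V_h-V_h\|_h^2\lesssim\frac{\sigma^2d}{n}+\frac{L\,(D+\sigma^2\sqrt{dD})}{n^2}.$$

The proof is in Appendix D. The algorithm does not need to know $L$.

In a deterministic environment the error is $O(LD/n^2)$. The lower bound of Theorem 1 is proved on problems with $L=2d$. So on these problems, knowing the policy improves the rate from $n^{-1}$ to at least $n^{-2}$.

## 5. Minimax Study

We now state the main result.

**Theorem 4 (Minimax Cost of Policy Sampling Error).** Let $H,d\ge1$, $D\ge d$ and $\sigma^2\in[0,H]$, and put

$$\Lambda=\min\big\{Hd,\ \sigma^2d+\sqrt{dD}\big\}.$$

For the realizable, undiscounted, bounded-span problems of Definition 1 and every $n\ge\max\{2,\Lambda\}$,

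$$\mathcal R_n^{\rm aware}\asymp\Lambda/n .$$

The lower bound already holds for finite time-homogeneous MDPs with stationary policies and linear state-value classes.

The upper bound follows by using the better of the estimators in Theorems 1 and 2. The lower bound is proved in Appendices E.1 and E.2. The theorem has three consequences for this family of problems.

**The value of knowing the policy.** For $n\ge Hd$,

$$\frac{\mathcal R_n^{\rm blind}}{\mathcal R_n^{\rm aware}}\asymp\max\Big\{1,\ \frac{H}{\sigma^2+\sqrt{D/d}}\Big\}.$$

In a deterministic environment the gain is of order $H$ when $D\asymp d$, and of order $\sqrt H$ when $D\asymp Hd$. It disappears as $\sigma^2$ approaches $H$. This agrees qualitatively with the Gridworld experiment of Pavse et al., where the benefit shrinks as transitions become more random.

**Accurate state values from fewer than $D$ episodes.** With $\sigma=0$, any fixed accuracy is reached after $O(\sqrt{dD})$ episodes. This can be far smaller than both $D$ and $Hd$.

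**Structure in the action values is necessary.** For $D\ge H^2d$, the two minimax risks have the same order. Hence a method given only the batch, the policy and the state-value classes cannot beat $Hd/n$ in the worst case, even when $\sigma=0$. This covers every reweighting rule built from those inputs.

## 6. Related Work

We discuss earlier work on correcting sampled actions, and then the sources of the techniques used here.

Estimating a known behavior policy lowers the variance of importance sampling (Hanna, Niekum and Stone, 2019; Zhou et al., 2025). Pavse et al. (2020) brought this idea to value functions. For the scalar value of a policy in a tabular MDP, Yin and Wang (2020) attain the Cramér–Rao bound under visitation conditions, and note that on-policy Monte Carlo is inefficient. Li and Jiang (2026) estimate the same scalar by reweighting under action-value realizability. Cheikhi and Russo (2023) compare TD with Monte Carlo asymptotically in tabular reward processes. These works do not give the minimax error of a value function when the policy is known.

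Subtracting an estimated advantage is a martingale control variate (Henderson and Glynn, 2002), and is the on-policy case of doubly robust evaluation (Jiang and Li, 2016). The closest method is direct advantage estimation (Pan et al., 2022), which fits advantages and state values together. Decomposition (1) appears in Pan and Schölkopf (2024). Pan and Schölkopf (2026) analyze the variance reduction of that method for tabular representations under a large-sample approximation, and leave small-sample effects open. Theorems 2 and 4 account for the cost of learning the control variate, and show that the resulting rate is optimal among all estimators.

A related square-root effect occurs in tabular imitation learning with known transitions (Rajaraman et al., 2020, 2021). There, sampling is needed only for the part of the problem that the data have not determined. Our lower bound in Appendix E.2 uses their device of summing unobserved random signs.

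Update (3) is a recentered form of the Prod rule (Cesa-Bianchi, Mansour and Stoltz, 2007). Centering at a prediction is in the spirit of Steinhardt and Liang (2014). Online-learning analyses of TD go back to Schapire and Warmuth (1996), and multiplicative TD updates to Precup and Sutton (1997). Training on differences of trajectories is due to Bertsekas (1997). The identity behind Lemma 1 is related to the Dirichlet-form view of TD (Ollivier, 2018; Liu and Olshevsky, 2021).

## 7. Summary and Discussion

For realizable, undiscounted, on-policy prediction with bounded-span values, policy sampling error costs $\min\{Hd,\sqrt{dD}\}/n$ and transition sampling error costs $\sigma^2d/n$, once the batch is large enough that these are at most one. When the policy helps, the optimal rate is attained by a one-step TD update that supplies corrections, combined with a regression that supplies state values.

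The results have several limits. Algorithm 1 stores a weight for each member of $\mathcal F$, so it is not computationally efficient for large classes. It uses exact expectations under the policy and a bound on $\sigma$. The lower bounds are worst-case over classes and action spaces, so a particular class may admit a faster rate. We do not claim that the misspecification terms of Theorem 2 or the bound of Theorem 3 are optimal. Efficient implementations and the off-policy problem remain open.

## Appendix A. Remaining Policy Noise

We first check that the update is well defined. The quantities $\widetilde f_h,\hat q,y$ lie in $[-1,1]$, and $\eta\le1/32$. So the numerator and denominator of the fraction in (3) are within $3/16$ of one. The denominator is the $p$-mean of the numerator, so $p^\delta$ is a probability distribution.

The right side of (4) therefore maps $[-3,3]$ into itself. Its derivative in $\delta$ is

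$$\frac{\gamma\eta\operatorname{Cov}_{f\sim p}(\widetilde f_h,\widetilde{\pi f}_{h+1})}{(1+\eta\delta(\hat q-y))^2},$$

which is less than $1/20$ in absolute value. The map is a contraction and has a unique fixed point.

*Proof of Lemma 1.* Index the $mH$ steps of the epoch by $t$, in the order they are processed. A subscript $t$ denotes evaluation at the corresponding pair and step $h$. Let $p_t$ be the weights before step $t$. They are determined before the two actions of that step are drawn.

**Step 1: telescoping the prediction error.** Define the errors before the actions, after the actions, and after the transitions:

$$e_t=\sum_fp_t(f)\widetilde{\pi f}_h-\widetilde V_h,\qquad e_t'=\hat q_t-\widetilde Q_h,\qquad e_t''=\sum_fp_{t+1}(f)\widetilde{\pi f}_{h+1}-\widetilde V_{h+1}.$$

The definition of the correction and equation (4) give

$$e_t'=e_t+(\widetilde c_t-\widetilde A_t),\qquad \gamma e_t''=e_t'+(\delta_t-\widetilde\zeta_t).$$

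The term $\widetilde c_t-\widetilde A_t$ has mean zero given the history before the actions, and that history determines $e_t$. Likewise $\mathbb E[e_t'\widetilde\zeta_t]=0$. Squaring both identities yields

$$\gamma^2\mathbb E(e_t'')^2-\mathbb Ee_t^2=\mathbb E(\widetilde c_t-\widetilde A_t)^2+\mathbb E(\delta_t-\widetilde\zeta_t)^2+2\mathbb E[e_t'\delta_t].$$

We have $e_t''=e_{t+1}$ when $h<H$, and $e_t''=0$ when $h=H$. So the left side sums over $t$ to at most zero. With $Y'=\sum_t\mathbb E(\delta_t-\widetilde\zeta_t)^2$, we obtain

$$Y+Y'\le-2\sum_t\mathbb E[e_t'\delta_t]. \tag{5}$$

**Step 2: the weight of the best approximation.** Let $f^*$ attain $\varepsilon_F$. Put $q_t^*=\widetilde{f}^*_h$ and $b_t=q_t^*-\widetilde Q_h$. The two episodes of a pair are independent, so

$$B:=\sum_t\mathbb Eb_t^2=2m\varepsilon_F^2 .$$

For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x$. Applying this to (3) gives

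$$\log\frac{p_{t+1}(f^*)}{p_t(f^*)}\ge\eta\delta_t(q_t^*-\hat q_t)-\eta^2\delta_t^2(q_t^*-y_t)^2 .$$

The left side sums to at most $D$. Also $-e_t'=(q_t^*-\hat q_t)-b_t$ and $\mathbb E[b_t\widetilde\zeta_t]=0$. Substituting in (5),

$$Y+Y'\le\frac{2D}\eta+2\eta\sum_t\mathbb E\big[\delta_t^2(q_t^*-y_t)^2\big]-2\sum_t\mathbb E\big[b_t(\delta_t-\widetilde\zeta_t)\big]. \tag{6}$$

**Step 3: absorbing the error terms.** The last term of (6), including its sign, is at most $2B+Y'/2$.

For the middle term, $q_t^*-y_t$ is determined before the transitions and has absolute value at most two. The conditional variance of $\widetilde\zeta_t$ is at most $2\sigma_h^2$. From $\delta_t^2\le2\widetilde\zeta_t^2+2(\delta_t-\widetilde\zeta_t)^2$ we get

$$\mathbb E\big[\delta_t^2(q_t^*-y_t)^2\big]\le4\sigma_h^2\,\mathbb E(q_t^*-y_t)^2+8\,\mathbb E(\delta_t-\widetilde\zeta_t)^2 .$$

Since $16\eta\le1/2$, all multiples of $Y'$ on the right of (6) are absorbed on the left. This leaves

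$$Y\le\frac{2D}\eta+8\eta\sum_t\sigma_h^2\,\mathbb E(q_t^*-y_t)^2+2B .$$

Because $\widetilde Q_h\in[-1,1]$, clipping can only move $y_t$ closer to $\widetilde Q_h$. The terms $\widetilde V_h-\widetilde u_h$ and $\widetilde A_t-\widetilde c_t$ are orthogonal. Hence

$$\mathbb E(q_t^*-y_t)^2\le2\mathbb Eb_t^2+4z_h(u_h)+2\mathbb E(\widetilde c_t-\widetilde A_t)^2 .$$

Using $16\eta\sigma_h^2\le1/2$, we conclude that

$$Y\le\frac{2D}\eta+32\eta m\sum_h\sigma_h^2z_h(u_h)+\frac Y2+\frac52B .$$

Rearranging proves the lemma. ∎

## Appendix B. Regression on Corrected Returns

We use Nemirovski's inequality for square-integrable martingale differences $\xi_i\in\mathbb R^N$:

$$\mathbb E\Big\|\sum_i\xi_i\Big\|_\infty^2\lesssim\log(2N)\sum_i\mathbb E\|\xi_i\|_\infty^2 . \tag{7}$$

It follows by iterating the inequality $\|x+y\|_q^2\le\|x\|_q^2+\langle\nabla\|x\|_q^2,y\rangle+(q-1)\|y\|_q^2$, valid for $q\ge2$, with $q=2+\log N$ (see Dümbgen et al., 2010).

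*Proof of Lemma 2.* Fix $h$. Let $x_i$ be the two states at step $h$ in pair $i$. The $x_i$ are i.i.d., and $\|\cdot\|$ denotes the $L^2$ norm under their law. By (1), the response in pair $i$ is $\widetilde V_h(x_i)+Z_i+W_i$, where

$$Z_i=\sum_{k\ge h}\gamma^{k-h}\widetilde\zeta_{ik},\qquad W_i=\sum_{k\ge h}\gamma^{k-h}(\widetilde A_{ik}-\widetilde c_{ik}).$$

The variables $(x_i,Z_i)$ are i.i.d. Given $x_i$, the variable $Z_i$ is a sum of martingale differences bounded by $4$, with conditional variances at most $2\sigma_k^2$. The variable $W_i$ has mean zero given $x_i$ and all earlier pairs. By orthogonality of martingale differences, $\sum_i\mathbb EW_i^2\le Y$.

Choose $v^\circ\in\mathcal V_h$ with $z_h(v^\circ)\le\varepsilon_V^2$. Let $\mathcal G=\{\widetilde v-\widetilde v^\circ:v\in\mathcal V_h\}$, whose members are bounded by $2$. Let $\hat g\in\mathcal G$ correspond to $\hat v_h$, and write $g_i=g(x_i)$. Optimality of $\hat v_h$ gives

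$$\sum_i\hat g_i^2\le2\sum_i\hat g_i\big[(\widetilde V_h-\widetilde v^\circ)(x_i)+Z_i+W_i\big]. \tag{8}$$

Using $2ab\le a^2/4+4b^2$, we obtain

$$\frac12\mathbb E\sum_i\hat g_i^2\le8m\varepsilon_V^2+\mathbb E\sup_{g\in\mathcal G}\sum_i\Big(2g_iZ_i-\frac{g_i^2}4\Big)+2\,\mathbb E\sup_{g\in\mathcal G}\sum_ig_iW_i . \tag{9}$$

**Step 1: transition noise.** In the linear case, the vectors $(g_i)_{i\le m}$ lie in a subspace of dimension at most $d$ that is determined by the $x_i$. Let $\Pi$ be the orthogonal projection onto it. The first supremum in (9) is at most $4|\Pi Z|^2$, whose expectation is at most $8\sigma^2d$.

In the finite case, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E[e^{\theta Z_i}\mid x_i]\le e^{2\sigma^2\theta^2}$ for $|\theta|\le1/4$. With $\lambda=1/(32(\sigma^2+1))$, every $g\in\mathcal G$ therefore satisfies

$$\mathbb E\exp\Big(\lambda\sum_i(2g_iZ_i-g_i^2/4)\Big)\le1 .$$

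Summing over $g$ and applying Jensen's inequality bounds the expected supremum by $d/\lambda=32(\sigma^2+1)d$.

**Step 2: remaining policy noise.** In the finite case, apply (7) to $\xi_i=(g_iW_i)_{g\in\mathcal G}$. The last term of (9) is then $\lesssim\sqrt{dY}$.

In the linear case, $\mathcal G$ lies in twice the sup-norm unit ball of a space of dimension at most $d$. That ball has a $1/2$-net of at most $5^d$ points. The supremum of a linear functional over the ball is at most twice its maximum over the net. Applying (7) to the net gives the same bound.

**Step 3: from the sample to the population.** In both cases $\mathcal G$ has a sup-norm $\tau$-net of size at most $(5/\tau)^d$ for every $\tau\le1$. For $k\ge0$, let $\tau_k=2^{-k}$ and fix a $\tau_k/4$-net. If $g'$ is a net point within $\tau_k/4$ of $g$, then

$$\{|g|>\tau_k\}\subseteq E_{g'}:=\{|g'|>3\tau_k/4\}\subseteq\{|g|>\tau_k/2\}.$$

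Let $N(E)$ count the $x_i$ in a set $E$. Since $1-e^{-1}\ge1/2$, we have $\mathbb E\exp(m\Pr(E)/2-N(E))\le1$. Therefore

$$\Gamma_k=\max_{g'}\big[m\Pr(E_{g'})-2N(E_{g'})\big]\quad\text{satisfies}\quad\mathbb E\Gamma_k\le2d\log(20\cdot2^k).$$

For $|g|\le2$, we have the pointwise bounds

$$g^2\le4\sum_k\tau_k^2\mathbf 1\{|g|>\tau_k\},\qquad\sum_k\tau_k^2\mathbf 1\{|g|>\tau_k/2\}\le\tfrac{16}3g^2 .$$

Together these show that, simultaneously for all $g\in\mathcal G$,

$$m\|g\|^2\le43\sum_ig_i^2+4\sum_k\tau_k^2\Gamma_k .$$

The last term has expectation $\lesssim d$. Finally, $z_h(\hat v_h)\le\|\hat g\|^2+2\varepsilon_V^2$. Combining this with (9) and Steps 1 and 2 proves the lemma. ∎

## Appendix C. Error of Batch PC-TD

*Proof of Theorem 2.* Put $R=n\psi$, so that $R\ge\sqrt{dD}\ge d\ge1$. Let $u^j$ be the estimates at the start of epoch $j$, and define

$$\beta_j=m_j\max_h\mathbb Ez_h(u_h^j).$$

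Let $Y_j$ be the unconditional expectation of $Y$ in epoch $j$. The choice of $\eta$ gives $D/\eta\le32(D+\sigma^2\sqrt{dD})$ and $32\eta\sigma^2\le\sqrt{D/d}$. Lemma 1 then yields

$$Y_j\le128\,(D+\sigma^2\sqrt{dD})+2\sqrt{D/d}\;\beta_j+10n\varepsilon_F^2 . \tag{10}$$

Multiplying by $d$ shows that $dY_j\lesssim R^2+R\beta_j$. By Lemma 2, Jensen's inequality and $m_{j+1}=2m_j$, there is a universal $C\ge1$ such that

$$\beta_{j+1}\le C\big(R+\sqrt{R\beta_j}\big).$$

Since $\beta_0\le1\le R$, induction gives $\beta_j\le4C^2R$ for all $j$. Consequently $Y_j\lesssim R^2$.

It remains to estimate the additive constant. Let $m=m_J$, which exceeds $n/8$, and let $g=u_h^J-V_h$. This function is independent of epoch $J$. Write $\mu$ for its population mean, and use a bar for averages over the first episodes of that epoch. By (1),

$$\hat V_h-V_h=(g-\mu)+(\mu-\bar g)+\overline{\textstyle\sum_{k\ge h}\gamma^{k-h}\zeta_k}+\overline{\textstyle\sum_{k\ge h}\gamma^{k-h}(A_k-c_k)} .$$

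The two actions in a pair are conditionally independent. So the second moment of $A_k-c_k$ on one episode is at most that of $\widetilde A_k-\widetilde c_k$. Orthogonality of martingale differences now gives

$$\mathbb E\|\hat V_h-V_h\|_h^2\lesssim\mathbb Ez_h(u_h^J)+\frac{\sigma^2}m+\frac{Y_J}{m^2}. \tag{11}$$

The right side is $\lesssim R/n+R^2/n^2=\psi+\psi^2$. ∎

*Proof of the upper bound in Theorem 1.* Run Algorithm 1 with steps 1 and 2 omitted and all corrections equal to zero. This estimator is policy-blind. The variables $A_k+\zeta_k$ are martingale differences bounded by $2$, with conditional variance at most one. The proof of Lemma 2 therefore applies with the whole noise placed in $Z_i$, with $W_i=0$, and with $H$ in place of $\sigma^2$. It gives $\mathbb Ez_h(u_h^J)\lesssim Hd/n$, which is also trivially true when $J=0$. Estimating the constant as in (11) adds $O(H/n)$. ∎

## Appendix D. Features of Bounded Leverage

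*Proof of Theorem 3.* By (10) and $\beta_j\lesssim\sigma^2d+\sqrt{dD}$, we have $Y_j\lesssim D+\sigma^2\sqrt{dD}$ in every epoch.

Consider the regression in epoch $J-1$, which has $m>n/16$ pairs, and use the notation of Appendix B. The hypothesis gives $\sup g^2\le L\|g\|^2$ on the linear space generated by $\mathcal G$. Let $\phi$ be the vector of functions in an orthonormal basis of this space. Then $|\phi(x)|^2\le L$ for all $x$, and the dimension is at most $\min\{d,L\}$.

The matrix Chernoff bound (Tropp, 2012) states that, for i.i.d. isotropic vectors $\phi_i\in\mathbb R^k$ with $|\phi_i|^2\le L$,

$$\Pr\Big(\lambda_{\min}\Big(\sum_{i\le m}\phi_i\phi_i^\top\Big)<\frac m2\Big)\le k\,e^{-m/(8L)}.$$

For $\phi_i=\phi(x_i)$, this probability is at most $L/n^2$. On this event we use $\|\hat g\|^2\le4$. Off it, (8) and realizability give

$$\frac m2\|\hat g\|^2\le2\|\hat g\|\,\Big|\sum_i\phi_i(Z_i+W_i)\Big| .$$

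By orthogonality, $\mathbb E|\sum_i\phi_iZ_i|^2\le2\sigma^2dm$ and $\mathbb E|\sum_i\phi_iW_i|^2\le LY_{J-1}$. Hence

$$\mathbb Ez_h(u_h^J)\lesssim\frac{\sigma^2d}n+\frac{L(Y_{J-1}+1)}{n^2}.$$

Substituting in (11) completes the proof. ∎

## Appendix E. Lower Bounds

In every construction $\gamma=1$, and the state never changes during an episode. There are $d$ states $1,\dots,d$, and possibly one idle state that carries the remaining initial probability. The class $\mathcal V_h$ consists of all $[0,1]$-valued functions with a fixed value at the idle state, so it has affine dimension $d$. Within each family of MDPs, the classes given to the learner do not depend on the hidden parameter.

### E.1 Hidden Biases

Assume $n\ge d$, and let the initial state be uniform on $\{1,\dots,d\}$. Fix $0<\rho\le1/4$ and $x=\frac14\sqrt{d/(nH)}$. For $\theta\in\{\pm1\}^d$, each reward in state $j$ is independently $\frac12+\rho$ with probability $(1+\theta_jx)/2$, and $\frac12-\rho$ otherwise. Then

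$$V_h(j)=\frac{H-h+1}2+\theta_j\,\alpha\,\frac{H-h+1}H,\qquad\alpha=H\rho x=\frac\rho4\sqrt{\frac{Hd}n}.$$

Changing $\theta_j$ changes the law of one reward by Kullback–Leibler divergence $x\log\frac{1+x}{1-x}\le3x^2$. The expected number of rewards from state $j$ is $nH/d$. The divergence between the two batch laws is therefore at most $3/16$. By Pinsker's inequality, their total variation distance is less than $1/2$.

Under a uniform prior on $\theta$, every estimator thus guesses $\theta_j$ wrongly with probability at least $1/4$. With that probability it errs by at least $\alpha(H-h+1)/H$ on $V_h(j)$. Averaging over $j$ and $h$ gives expected MSVE $\gtrsim\alpha^2$.

We realize these rewards in two ways. In both, $\mathcal F$ consists of the $2^d$ sequences $\big(Q_h-(H-h)/2\big)_h$. These are $[0,1]$-valued when $\alpha\le1/4$.

**Unknown policy.** Let $n\ge Hd$ and $\rho=1/4$, so $\alpha\le1/16$. Use two actions with deterministic rewards $\frac12\pm\frac14$, and let the policy choose the first with probability $(1+\theta_jx)/2$. There is no transition noise, and the actions carry the same information as the rewards. Hence $\mathcal R_n^{\rm blind}\gtrsim Hd/n$. The minimax risk is nonincreasing in $n$, so it is $\gtrsim1$ for $n<Hd$. This completes the proof of Theorem 1. Under the uniform law on $d$ states, $\operatorname{sp}(g)^2\le2d\operatorname{Var}(g)$, as claimed in Section 4.2.

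**Random rewards.** Let $\sigma>0$ and $n\ge\Lambda$, so that $n\ge\max\{d,\sigma^2d\}$. Use a single action and $\rho=\sigma/(4\sqrt H)$. Assumption 1 holds and $\alpha\le1/16$. The policy is known, so

$$\mathcal R_n^{\rm aware}\gtrsim\sigma^2d/n. \tag{12}$$

### E.2 Hidden Actions

Let $n\ge\Lambda$, and set

$$K=\min\{\lfloor D/d\rfloor,H^2\},\qquad w=\frac1{14H\sqrt K},\qquad\omega=\frac{\sqrt K}n .$$

Each of the states $1,\dots,d$ has initial probability $\omega$. This is possible because $d\sqrt K\le\Lambda\le n$. The policy takes each of $K$ rare actions with probability $w$, and a default action otherwise. This is possible because $Kw\le1/14$.

Rare action $a$ in state $j$ has deterministic reward $\frac12+\frac14\theta_{ja}$, with $\theta_{ja}\in\{\pm1\}$. All other rewards are $\frac12$. With $S_j=\sum_a\theta_{ja}$,

$$V_h(j)=(H-h+1)\Big(\frac12+\frac{wS_j}4\Big).$$

Restrict each row $\theta_j$ to $\Theta=\{\vartheta\in\{\pm1\}^K:|\sum_a\vartheta_a|\le14\sqrt K\}$. Then $Hw|S_j|\le1$, so $Q_h-(H-h)/2$ is $[0,1]$-valued. Let $\mathcal F$ consist of these sequences. It has at most $2^{dK}\le e^D$ members. All of these problems are realizable and have no transition noise.

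Give the rows independent uniform priors on $\Theta$. Fix an estimator, a step $h$, a state $j$ and the other rows. Define $\hat S$ by $\hat V_h(j)=(H-h+1)(\frac12+w\hat S/4)$.

Suppose for the moment that $\theta_j$ is uniform on the whole cube. Let $U$ be the set of rare actions never taken in state $j$. It is independent of $\theta_j$. Each rare action is taken there with probability at most $n\omega Hw=1/14$, so $\mathbb E|U|\ge K/2$.

Put $X=\sum_{a\in U}\theta_{ja}$. Then $\mathbb EX^2\ge K/2$ and $\mathbb EX^4\le3K^2$. The Paley–Zygmund inequality gives

$$\Pr\big(|X|\ge\sqrt K/2\big)\ge\frac14\cdot\frac{(K/2)^2}{3K^2}=\frac1{48}.$$

Given the batch, $S_j-X$ is known and $X$ is symmetric. Therefore

$$\Pr\big(|\hat S-S_j|\ge\sqrt K/2\big)\ge\frac1{96}.$$

By Chebyshev's inequality, $\Pr(\theta_j\notin\Theta)\le1/196$. So under the prior on $\Theta$, the same error event has probability at least $1/96-1/196>1/200$. On that event,

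$$|\hat V_h(j)-V_h(j)|\ge\frac{H-h+1}{112H}.$$

Squaring, weighting each state by $\omega$, and averaging over $h$ gives

$$\mathcal R_n^{\rm aware}\gtrsim d\omega=\frac{d\sqrt K}n\gtrsim\frac{\min\{\sqrt{dD},Hd\}}n. \tag{13}$$

Since $\Lambda\le\sigma^2d+\min\{\sqrt{dD},Hd\}$, the bounds (12) and (13) prove the lower bound of Theorem 4. ∎

### E.3 The PSEC Fixed Point

*Proof of Proposition 1.* Give each of the states $1,\dots,d$ initial probability $K/(2n)$. The policy takes each of $K$ rare actions with probability $1/(HK)$, and a default action otherwise. Rare actions in these states have deterministic rewards in $\{0,\frac12\}$, and all other rewards are zero. The $2^{dK}$ resulting action-value sequences are $[0,1]$-valued and form $\mathcal F$.

Take the member in which all rare rewards in states $1,\dots,d$ equal $\frac12$. Then $V_h(j)=(H-h+1)/(2H)$. Let $N_j$ be the number of distinct rare actions observed in state $j$ anywhere in the batch. A union bound gives

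$$\mathbb EN_j\le K\cdot n\cdot\frac K{2n}\cdot H\cdot\frac1{HK}=\frac K2 .$$

The estimates in (2) are nonnegative, so $\hat V_h(j)\le\hat V_{h+1}(j)+N_j/(2HK)$. This holds whether or not observations are pooled across steps. It follows that $\mathbb E\hat V_h(j)\le V_h(j)/2$. By Jensen's inequality, the expected squared error at $(h,j)$ is at least $V_h(j)^2/4$. Weighting by $K/(2n)$, summing over $j$ and averaging over $h$ gives expected MSVE $\gtrsim dK/n=D/n$. ∎
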